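# Bivariate quantile regression without an ordering: the minimax rate for marginal effects is $n^{-1/10}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galvao and Montes-Rojas (2025) define multivariate quantile regression (MQR) by requiring the joint conditional distribution function to equal $\tau$ at a vector of linear indices. They obtain root-$n$ estimates by ordering the outcomes and fitting univariate quantile regressions in sequence. This paper determines what can be learned from the definition alone. We consider two outcomes, bounded continuous covariates, and a compact arc of the quantile curve that is smooth, has nonzero curvature, and is not part of a conic. Under standard density bounds the marginal effects are point identified, but their minimax rate is exactly $n^{-1/10}$. The lower bound holds for smooth perturbations of a Gaussian location model that leave both marginal regressions unchanged. If the sequential specification is correct at one known point of the arc, the rate at the other points is exactly $n^{-1/6}$. In both cases a minimum distance estimator attains the rate and recovers the curve itself at rate $n^{-1/2}$. On a conic arc, even the signs of the marginal effects can be unidentified.

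## 1 Introduction

A quantile of a random vector is a set of points. To speak of the effect of a covariate on each outcome, one must therefore decide which point of the new set corresponds to a given point of the old one.

Directional quantile regression (Hallin, Paindaveine and Šiman, 2010) makes its comparisons at a fixed direction. Vector quantile regression (Carlier, Chernozhukov and Galichon, 2016) fixes a rank defined by optimal transport. Another literature estimates level sets of the distribution function, by plug-in methods (Di Bernardino et al., 2013) or, with covariates, by vine copulas (Tepegjozova and Czado, 2022). Its target is the set itself.

Galvao and Montes-Rojas (2025), henceforth GMR, attach regression coefficients to these level sets. Their Definition 2 specifies multivariate quantile regression (MQR) through
$$
P\big[Y_1\le X\beta_1,\dots,Y_m\le X\beta_m\mid X\big]=\tau . \tag{1}
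$$
The slopes are the marginal effects, which are their main object of interest. Equation (1) treats the outcomes symmetrically, but its estimator requires an ordering. One runs a quantile regression (QR) for $Y_1$, then a QR for $Y_2$ on the observations below the first fit, and so on. The limit solves (1) when every step is correctly specified. That condition is stronger than (1), because it also requires $P[Y_1\le X\beta_1\mid X]$ to be constant.

This paper asks how much of the root-$n$ theory survives without the additional condition. We take two outcomes and bounded continuous covariates, and impose (1) on a smooth, curved, non-conic arc of the $\tau$-quantile curve (Assumption 1). The last two rows below are exact minimax rates under these conditions.

| Sequential specification assumed | Marginal effects | Quantile curve |
|---|---|---|
| At the point of interest (GMR) | $n^{-1/2}$ | $n^{-1/2}$ |
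| At one other known point | $n^{-1/6}$ | $n^{-1/2}$ |
| Nowhere | $n^{-1/10}$ | $n^{-1/2}$ |

The ordering can thus be dropped at no cost in rate for the curve, but not for the marginal effects. The slow rates do not depend on the number of covariates. They already occur in infinitely smooth one-parameter families.

The reason is geometric. With one covariate, the solutions of (1) are straight lines on the surface $\{(x,y):F(y|x)=\tau\}$. In a location model they resemble parallel strings stretched between two copies of the quantile curve. Twist the strings by sliding one end forward along the curve by $\delta$ and the other end backward. If the curve were a circle, the twists $\delta$ and $-\delta$ would produce the same hyperboloid with different slopes.

For a general curve, the difference between the two surfaces is odd in $\delta$. Its linear term vanishes because the motion is tangential. Its cubic term vanishes if the motion is uniform in affine arc length. We show that agreement beyond order $\delta^5$ is impossible on a non-conic arc. Setting $\delta^5=n^{-1/2}$ gives the rate.

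Section 2 sets out the bivariate model. Section 3 gives the lower bounds and the estimator. Section 4 extends the main lower bound to more outcomes. Section 5 relates the results to earlier work, and Section 6 concludes. Proofs are in the Appendix.

## 2 The bivariate case

### 2.1 The model

We observe $n$ independent copies of $(Y,X)$, with $Y\in\mathbb R^2$ and $X\in\mathcal X=[-1,1]^d$. Intercepts are written separately. Let $F(y|x)=P(Y\le y\mid X=x)$. We write $|\cdot|$ for the maximum norm and $e_j$ for the $j$-th unit vector. Fix $\tau\in(0,1)$ and nondegenerate compact intervals $J\subset\operatorname{int}U$.

**Definition 1.** A *linear $\tau$-quantile graph* over $U$ is a map
$$
q(u,x)=(q_1(u,x),q_2(u,x))=\big(u+h(u)^\top x,\ g(u)+k(u)^\top x\big) \tag{2}
$$
such that $F(q(u,x)|x)=\tau$ for all $u\in U$ and $x\in\mathcal X$. Its *marginal effects* are the $2\times d$ matrices $B(u)=(h(u),k(u))^\top$.

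This is equation (1), with the solutions indexed by their first intercept. The graph of $g$ is the quantile curve at $x=0$. Let $W_g$ be the Wronskian of $1,u,u^2,g,ug,g^2$, that is,
$$
W_g=4g''\big\{9(g'')^2g^{(5)}-45g''g'''g^{(4)}+40(g''')^3\big\}.
$$
Where $g''\ne0$, the equation $W_g=0$ is Monge's differential equation of the conics.

**Assumption 1.** For a constant $\Lambda\ge1$:

- **(A1)** $X$ has a density on $\mathcal X$ with values in $[1/\Lambda,\Lambda]$.
- **(A2)** There is a linear $\tau$-quantile graph over $U$ with $\partial_uq_1\ge1/\Lambda$. The entries of $g,h,k$ are $C^6$, and their derivatives of orders $0,\dots,6$ are bounded by $\Lambda$.
- **(A3)** $F(\cdot|x)$ is $\Lambda$-Lipschitz in each argument. Moreover, $|F(q(u,x)+te_j|x)-\tau|\ge|t|/\Lambda$ for $|t|\le1/\Lambda$, $j=1,2$, $u\in U$ and $x\in\mathcal X$.
- **(A4)** $\min_J|g''|\ge1/\Lambda$ and $\max_J|W_g|\ge1/\Lambda$.

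Condition A2 makes the lines smooth in $u$ and non-crossing. Condition A3 is the counterpart of the usual QR density bounds. Condition A4 says that the arc is curved and is not a conic; $W_g$ may have zeros. Let $\mathcal P$ be the class of laws satisfying Assumption 1. Lemma 2 below shows that $B$ is point identified on $J$ for each of them.

The sequential specification in the order $1\to2$ holds at $u$ exactly when $P(Y_1\le q_1(u,x)\mid X=x)$ does not depend on $x$. For a known $u_*\in J$, let $\mathcal P_*\subset\mathcal P$ consist of the laws for which it holds at $u_*$.

Our lower bounds remain valid when (1) is imposed at many levels at once. We call a law *linear on a set $K$* if, for every $z\in K$, there is a slope matrix $b(z)$ with
$$
F(z+b(z)x\,|\,x)=F(z|0)\quad\text{for all }x\in\mathcal X .
$$
It is *everywhere linear* if this holds whenever $0<F(z|0)<1$.

### 2.2 Two examples

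The first example shows why conics must be excluded.

**Example 1.** On $O=(0,\infty)^2$ let $F^*(z)=\exp(-1/z_1-1/z_2)$. Put $s=s(z)=z_1z_2/(z_1+z_2)$. Then $F^*=e^{-1/s}$, and the quantile curves are the hyperbolas $(z_1-s)(z_2-s)=s^2$. For $|\theta|<1$ define
$$
\xi^*(z)=(z_1-s,\ s-z_2),\qquad T^*_\theta(z)=z+\theta\xi^*(z).
$$
The point $y=T^*_\theta(z)$ satisfies $(y_1-s)(y_2-s)=(1-\theta^2)s^2$. For any $y\in O$, this equation has exactly one root $s\in(0,\min_j y_j)$. It is given by $1/s=\ell_\theta(1/y_1,1/y_2)$, where
$$
\ell_\theta(a,b)=\tfrac12\Big\{a+b+\sqrt{(a+b)^2-4\theta^2ab}\Big\}.
$$
The formulas $z_1=s+(y_1-s)/(1+\theta)$ and $z_2=s+(y_2-s)/(1-\theta)$ then invert $T^*_\theta$. So $T^*_\theta$ is a diffeomorphism of $O$, and
$$
G^*_\theta(y):=F^*\big((T^*_\theta)^{-1}(y)\big)=\exp\{-\ell_\theta(1/y_1,1/y_2)\}.
$$
The function $\ell_\theta$ is convex, homogeneous of degree one, and lies between $\max(a,b)$ and $a+b$. These properties make $G^*_\theta$ an extreme value distribution function with unit Fréchet margins (Pickands, 1981).

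Now let $F(\cdot|x)=G^*_{x_1/2}$. Since $G^*_\theta=G^*_{-\theta}$, both $z+x_1\xi^*(z)/2$ and $z-x_1\xi^*(z)/2$ solve (1) at level $F^*(z)$. According to the first solution, the covariate raises the first quantile and lowers the second. According to the second, it does the opposite.

For a smooth distribution function $F_0$ on $\mathbb R^m$, define
$$
V=(\partial_2F_0,\,-\partial_1F_0,\,0,\dots,0),\qquad H=V^\top(\nabla^2F_0)V .
$$
The field $V$ is tangent to the level sets. When $m=2$, a level curve $y_2=g(y_1)$ has $g''=-H/(\partial_2F_0)^3$.

**Example 2.** Let $Y=B_0X+\varepsilon$, where $X$ is uniform on $\mathcal X$ and $\varepsilon$ is an independent, nondegenerate Gaussian vector with distribution function $F_0$. In every dimension $m\ge2$ we have $H<0$. Suppose that $m=2$ and that $U$ lies strictly above the $\tau$-quantile of $\varepsilon_1$. Then Assumption 1 holds for all large $\Lambda$. The Appendix verifies both claims.

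## 3 Minimax rates

### 3.1 Lower bounds

The following expansion, valid for any $m\ge2$, produces an approximate version of the symmetry in Example 1.

**Lemma 1.** *Let $F_0$ and $\lambda$ be $C^\infty$ on an open subset of $\mathbb R^m$, and put $\xi=\lambda V$. For small $\theta$, define $G_\theta$ locally by*
$$
G_\theta(z+\theta\xi(z))=F_0(z). \tag{3}
$$
*Then*
$$
G_\theta=F_0-\frac{\theta^2}{2}\lambda^2H+\frac{\theta^3}{3}\,V\cdot\nabla(\lambda^3H)+O(\theta^4). \tag{4}
$$
*On compact sets, $G_\theta-G_{-\theta}$ and each of its derivatives in $y$ are $O(|\theta|^3)$. They are $O(|\theta|^5)$ if $\lambda^3H$ is a function of $F_0$.*

Fix $u_0\in J$. For $\mathcal P'\subset\mathcal P$, define the minimax risk
$$
\mathcal R_n(\mathcal P')=\inf_{\hat B}\sup_{P\in\mathcal P'}E_P|\hat B-B(u_0)|,
$$
where the infimum is over all estimators. We assess an estimated graph $\hat q$ of the form (2) by its largest error in probability content,
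$$
L(\hat q)=\sup_{u\in J,\ x\in\mathcal X}|F(\hat q(u,x)|x)-\tau| .
$$
This is a uniform version of the criterion used in the simulations of GMR.

**Theorem 1.** *Let $P_0$ be a bivariate Gaussian location model as in Example 2, and let $\Lambda$ be sufficiently large. The following statements hold with constants $c>0$ that do not depend on $n$.*

*(a) Let $K\subset\mathbb R^2$ be compact. There is a family $\{P_\delta:|\delta|\le\delta_0\}\subset\mathcal P$ through $P_0$ with*
$$
\mathcal R_n(\{P_\delta\})\ge c\,n^{-1/10}.
$$
*Each $P_\delta$ is linear on $K$ and gives $(Y_1,X)$ and $(Y_2,X)$ the same laws as $P_0$. The conditional density of $Y-B_0X$ equals the Gaussian density outside a fixed compact set, and differs from it by $O(|\delta|)$ in every $C^l$ norm.*

*(b) The minimax risk over the everywhere linear members of $\mathcal P$ is also at least $c\,n^{-1/10}$.*

*(c) If $u_0\ne u_*$, then $\mathcal R_n(\mathcal P_*)\ge c\,n^{-1/6}$. This bound holds over a family of everywhere linear laws with the same marginal regressions as $P_0$.*

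*(d) Every estimator $\hat q$ of the form (2) satisfies $\sup_{P\in\mathcal P_*}E_PL(\hat q)\ge c\,n^{-1/2}$.*

In part (a), $K$ may contain all points whose sequential quantile indices lie in $[\kappa,1-\kappa]^2$, for any $\kappa>0$. The model then holds at all levels, up to the usual trimming of extreme indices. Part (b) removes the trimming, but its construction has Fréchet margins, which do not satisfy the moment condition of GMR.

When $B_0=0$, the marginal effects of $X_1$ under $P_\delta$ and $P_{-\delta}$ have opposite signs. The proof shows that the two laws cannot be distinguished if $\delta=o(n^{-1/10})$. For effects of that size, no procedure determines the sign asymptotically better than a coin toss under both laws.

### 3.2 An estimator without an ordering

Let $\mathcal Q$ be the set of maps $\tilde q$ of the form (2) on $J\times\mathcal X$ whose coefficients $\tilde g,\tilde h,\tilde k$ have $\Lambda$-Lipschitz entries bounded by $\Lambda$. Let $\mathcal Q_n\subset\mathcal Q$ be a finite $n^{-1/2}$-net in the uniform norm, which exists by the Arzelà–Ascoli theorem. With $A$ ranging over the closed rectangles in $\mathcal X$, define
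$$
D_n(\tilde q)=\sup_{u\in J,\,A}\Big|\frac1n\sum_{i=1}^nI(X_i\in A)\big\{I(Y_i\le\tilde q(u,X_i))-\tau\big\}\Big|,
$$
$$
D_n^*(\tilde q)=\inf_{t\in[0,1]}\sup_A\Big|\frac1n\sum_{i=1}^nI(X_i\in A)\big\{I(Y_{1i}\le\tilde q_1(u_*,X_i))-t\big\}\Big| .
$$
Let $\hat q$ minimize $D_n$ over $\mathcal Q_n$, and let $\hat q_*$ minimize $D_n+D_n^*$. Denote their marginal effects by $\hat B$ and $\hat B_*$. Write $D$ and $D^*$ for the population versions of the two criteria.

The upper bounds follow from a deterministic stability inequality.

**Lemma 2.** *Under Assumption 1 there is $C=C(\Lambda,d,J,U)$ such that, for every $\tilde q\in\mathcal Q$ with marginal effects $\tilde B$, and every $a\in J$,*
$$
\sup_J|\tilde B-B|\le C\,D(\tilde q)^{1/5}, \tag{5}
$$
$$
\sup_J|\tilde B-B|\le C\big\{|\tilde h(a)-h(a)|+D(\tilde q)^{1/3}\big\}, \tag{6}
$$
$$
L(\tilde q)\le C\,D(\tilde q). \tag{7}
$$

**Theorem 2.** *There is $C=C(\Lambda,d,J,U)$ such that, for all $n$ and all $P\in\mathcal P$,*
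$$
E_P\sup_J|\hat B-B|\le Cn^{-1/10},\qquad E_PL(\hat q)\le Cn^{-1/2}.
$$
*For all $n$ and all $P\in\mathcal P_*$,*
$$
E_P\sup_J|\hat B_*-B|\le Cn^{-1/6},\qquad E_PL(\hat q_*)\le Cn^{-1/2}.
$$

Theorems 1 and 2 match without logarithmic factors. The upper bounds use a single level $\tau$ and require no smoothness of the densities. The estimators serve to establish the rates; we make no claim that they are easy to compute.

The root-$n$ rate for the curve covers laws to which the sequential method does not apply. Under each $P_\delta$ of Theorem 1(a), the first-step QR is correctly specified in either order. Yet for $\delta\ne0$, no solution of (1) through the arc has the first-step slope, as we show after the proof of part (a). There is no conflict with the asymptotic theory of GMR, whose parameter is defined by the sequential moment conditions.

## 4 The multivariate case

Additional outcomes do not remove the obstruction, even if the joint regression of every proper subset of them is known.

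**Theorem 3.** *Let $m\ge2$, let $P_0$ be an $m$-variate Gaussian location model as in Example 2, and let $K\subset\mathbb R^m$ be compact. There is a family $\{P_\delta:|\delta|\le\delta_0\}$ with the following properties.*

*(i) $P_\delta$ is linear on $K$ with slopes $b_\delta(z)=B_0+\delta\,\xi(z)e_1^\top$, where $\xi$ is smooth and $\xi_1>0>\xi_2$ on $K$.*

*(ii) The joint law of $X$ and any proper subvector of $Y$ does not depend on $\delta$.*

*(iii) There is $c>0$ such that $\inf_{\hat b}\sup_\delta E_{P_\delta}|\hat b-b_\delta(z)|\ge c\,n^{-1/10}$ for all $n$ and all $z\in K$.*

For $m\ge3$ we do not prove identification or a matching upper bound.

## 5 Relation to other approaches

Slow rates under a singular Jacobian go back to Sargan (1983). Under second-order identification, GMM converges at rate $n^{-1/4}$ (Dovonon and Hall, 2018). Rotnitzky et al. (2000) show, in likelihood problems with singular information, that the sign of a parameter can depend on a higher odd-order term. Kruiniger (2023) studies the same issue for GMM. These papers analyze finite-dimensional models with a given order of degeneracy. In MQR the parameter is a function, and the main task is to find the worst order of degeneracy over all perturbations.

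The closest statistical analogue is Heinrich and Kahn (2018). They obtain the local minimax rates $n^{-1/6},n^{-1/10},\dots$ for finite mixtures, by combining cancellation in a Taylor expansion with a uniform inverse inequality for a minimum distance estimator. Yang and Wu (2026) formulate a general scheme of this kind in terms of contact and inverse orders. We follow that scheme. The new ingredients are Lemmas 1 and 2, which establish the orders for MQR. As in the mixture problem, the rates are uniform ones, and convergence at a fixed law may be faster.

The use of indicator instruments follows Domínguez and Lobato (2004). The geometric facts behind our proofs are classical. They are the notion of affine arc length, Monge's equation, the quadratic dependence of cross-sectional area on height that underlies the prismoidal formula, and the existence of a quadric through any three lines. The last is used to classify doubly ruled surfaces; see Guth (2016). Inequality (5) is a quantitative form of that classification, and Lemma 1 shows that its exponent is best possible.

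## 6 Conclusion

The ordering in MQR does substantial identifying work. In the bivariate model of Assumption 1, the definition of MQR alone determines the movement of the quantile curve at the parametric rate. It determines the effects on the individual outcomes only at the minimax rate $n^{-1/10}$. Root-$n$ statements about those effects therefore cannot hold uniformly without a further restriction, such as the sequential specification.

Two questions remain open. The first is the exact rate for three or more outcomes. The second is whether everywhere linearity together with uniformly light tails, without any sequential restriction, improves the bivariate rate to $n^{-1/6}$. Theorem 1(c) shows that Gaussian tails cannot give more than that.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### Proof of the claims in Example 2

Let $\Sigma=\operatorname{Var}(\varepsilon)$ and let $f_0$ be the density of $\varepsilon$. Differentiating $F_0(y)=\int_{z\le0}f_0(y+z)\,dz$ gives
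$$
\nabla^2\log F_0(y)=\Sigma^{-1}\{\operatorname{Var}(\varepsilon\mid\varepsilon\le y)-\Sigma\}\Sigma^{-1}.
$$
We show that this matrix is negative definite. For this purpose we may take $E\varepsilon=0$.

Let $a^\top\Sigma a=1$. Given $\varepsilon\le y$, the variable $a^\top\varepsilon$ has density proportional to $\phi(t)\psi(t)$, where $\phi$ is the standard normal density and $\psi(t)=P(\varepsilon\le y\mid a^\top\varepsilon=t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\psi$ is log-concave. A law with a log-concave density relative to $N(0,1)$ is the image of $N(0,1)$ under a nondecreasing 1-Lipschitz map $T$ (Caffarelli, 2000).

The variance of this law is $\frac12E\{T(Z)-T(Z')\}^2$, with $Z,Z'$ independent standard normals. It is less than one unless $T$ is a translation. A translation would make $\psi$ a bounded exponential function, hence a positive constant. This is impossible, because $\Sigma a\neq0$ implies that $\psi(t)\to0$ in at least one tail. Negative definiteness follows. Since $V\ne0$ and $V\cdot\nabla F_0=0$, we obtain $H=F_0\,V^\top(\nabla^2\log F_0)V<0$.

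Now let $m=2$. Conditions A1–A3 are immediate, and $g''>0$. Let $u_\tau,v_\tau$ be the marginal $\tau$-quantiles of $\varepsilon$. The function $g$ is analytic on $(u_\tau,\infty)$ and decreases from $\infty$ to $v_\tau$.

Suppose that $W_g=0$ on $J$. Analytic functions with zero Wronskian are linearly dependent, so the whole graph of $g$ lies on a conic. Its two asymptotes force $g(u)-v_\tau=c/(u-u_\tau)$. However,
$$
P(v_\tau<\varepsilon_2\le g(u))=P(\varepsilon_1>u,\ \varepsilon_2\le g(u))\le P(\varepsilon_1>u),
$$
so $g(u)-v_\tau=o(1/u)$. This contradiction proves A4. ∎

### Proof of Lemma 1

By the inverse function theorem, $G_\theta(y)$ is smooth in $(\theta,y)$. Let $\Gamma_j$ be its $j$-th Taylor coefficient in $\theta$. Matching powers of $\theta$ in (3) gives
$$
\Gamma_1=-\xi\cdot\nabla F_0=0,\qquad \Gamma_2=-\tfrac12\lambda^2H,\qquad \Gamma_3=-\xi\cdot\nabla\Gamma_2-\tfrac16\lambda^3\,\nabla^3F_0[V,V,V].
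$$
Write $V=\Omega\nabla F_0$, where $\Omega$ is a constant antisymmetric matrix, and put $v=(\nabla^2F_0)V$. The derivative of $V$ in the direction $V$ is $\Omega v$. Hence
$$
V\cdot\nabla H=\nabla^3F_0[V,V,V]+2v^\top\Omega v=\nabla^3F_0[V,V,V].
$$
It follows that
$$
\Gamma_3=\tfrac12\lambda\,V\cdot\nabla(\lambda^2H)-\tfrac16\lambda^3\,V\cdot\nabla H=\tfrac13V\cdot\nabla(\lambda^3H).
$$
This proves (4). If $\lambda^3H$ is a function of $F_0$, then $\Gamma_3=0$. The remaining claims follow from Taylor's theorem, applied to $G_\theta$ and to its $y$-derivatives, because even powers cancel in $G_\theta-G_{-\theta}$. ∎

### Proof of Theorems 1 and 3

We use two elementary facts.

The first is Le Cam's two-point argument. If $\chi^2(P,P')\le(\log2)/n$, the $n$-fold products have $\chi^2$ divergence at most one, and hence total variation distance at most $1/2$. If the losses under $P$ and $P'$ always sum to at least $\ell$, then one of the two risks is at least $\ell/4$.

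The second concerns perturbations. A function $\Psi\in C_c^\infty(\mathbb R^m)$ is the integral of $\partial_1\cdots\partial_m\Psi$ over lower orthants, and it vanishes when any argument is large. Adding $\Psi$ to an absolutely continuous distribution function therefore gives a distribution function with the same proper margins, provided the new density is nonnegative.

**Theorem 3 and Theorem 1(a).** For Theorem 1(a), enlarge $K$ to contain the arc $\{(u,g(u)):u\in U\}$. Choose $\zeta\in C_c^\infty$ equal to one near $K$. Choose $\lambda\in C_c^\infty$ equal to $|H|^{-1/3}$ near the support of $\zeta$, and put $\xi=\lambda V$. Then $\xi_1>0>\xi_2$ on $K$.

For small $\theta$ the map $T_\theta=\mathrm{id}+\theta\xi$ is a diffeomorphism of $\mathbb R^m$. Define
$$
G_\theta=F_0\circ T_\theta^{-1},\qquad F_\theta=F_0+\zeta\,(G_\theta-F_0),\qquad f_\theta=\partial_1\cdots\partial_mF_\theta .
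$$
The difference $f_\theta-f_0$ is supported in a fixed compact set and is $O(|\theta|)$ in every $C^l$ norm. So, for small $\theta$, $f_\theta$ is bounded away from zero on that set, and $F_\theta$ is a distribution function with the same proper margins as $F_0$. Since $\lambda^3H=-1$ near the support of $\zeta$, Lemma 1 gives $\sup|f_\theta-f_{-\theta}|\le C|\theta|^5$.

Under $P_\delta$, let $X$ be uniform and let $Y-B_0X$ have conditional distribution function $F_{\delta X_1}$. Then
$$
\chi^2(P_\delta,P_{-\delta})\le C\delta^{10}.
$$
For $z\in K$ and small $\delta$, we have $\zeta=1$ at $T_{\delta x_1}(z)$. Therefore
$$
F\big(z+B_0x+\delta x_1\xi(z)\,\big|\,x\big)=F_0(z). \tag{8}
$$
The slopes under $P_\delta$ and $P_{-\delta}$ differ by $2\delta\xi(z)e_1^\top$. The two-point argument with $\delta=cn^{-1/10}$ proves Theorem 3.

For $m=2$, equation (8) with $z=(u,g(u))$ defines a smooth linear $\tau$-quantile graph with $\partial_uq_1=1+O(\delta)$. This gives A2. The function $g$ is unchanged, which gives A4. The marginal densities are bounded, and $\partial_jF_\theta$ is bounded away from zero on compact sets for small $\theta$. This gives A3. Thus $P_\delta\in\mathcal P$ for small $\delta$, and part (a) follows.

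We also verify the remark after Theorem 2. Consider a solution of (1) through a point $z$ of the arc whose first slope row equals that of $B_0$. It satisfies $F_{\delta x_1}(z_1,z_2+v^\top x)=\tau$ for some $v\in\mathbb R^d$ and all $x$. By (4), differentiation at $x=0$ gives $v=0$. A second differentiation gives $\delta^2\lambda(z)^2H(z)=0$, which is false for $\delta\neq0$. The other order is symmetric.

**Theorem 1(b).** We perturb Example 1. After a translation of $Y_1$, we may assume that $U\subset(-1/\log\tau,\infty)$. Let $V^*$ and $H^*$ be the quantities $V$ and $H$ for $F^*$. Direct calculation gives $\xi^*=\lambda^*V^*$, with
$$
\lambda^*=\frac{z_1^2z_2^2}{(z_1+z_2)F^*},\qquad H^*=-\frac{2(z_1+z_2)(F^*)^3}{z_1^4z_2^4},\qquad (\lambda^*)^3H^*=-\frac{2}{(\log F^*)^2}.
$$

Take a small closed disc $N\subset O$ centered at the point of the $\tau$-curve over the midpoint of $J$. Let $F_0=F^*+\Psi$, where $\Psi$ is smooth, supported in $N$, and nonzero at the center. If $\Psi$ is small in $C^2$, then $F_0$ is a distribution function with positive density and $H<0$ on $O$.

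The $\tau$-curve $g$ of $F_0$ agrees with the hyperbola near the endpoints of $J$, but not at the midpoint. Since $g''>0$, the equation $W_g=0$ is a regular fifth-order differential equation, and the hyperbola solves it. By uniqueness of solutions, $W_g$ cannot vanish on all of $J$. Hence A4 holds.

Put
$$
\lambda=\Big\{\frac{2}{|H|(\log F_0)^2}\Big\}^{1/3},\qquad \xi=\lambda V,\qquad T_\theta=\mathrm{id}+\theta\xi .
$$
Outside $N$ we have $\xi=\xi^*$. The map $(T^*_\theta)^{-1}\circ T_\theta$ is therefore the identity outside $N$, and it tends to the identity in $C^1$ as $\theta\to0$. For small $\theta$ it is a diffeomorphism of $O$, and so is $T_\theta$.

The function $G_\theta=F_0\circ T_\theta^{-1}$ equals $G^*_\theta$ outside a fixed compact set $N'\subset O$. On $N'$, its mixed derivative converges uniformly to the positive density of $F_0$. Thus $G_\theta$ is a distribution function with unit Fréchet margins for small $\theta$. The densities of $G_\theta$ and $G_{-\theta}$ agree outside $N'$, by Example 1. On $N'$ they differ by $O(|\theta|^5)$, by Lemma 1.

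Let $X$ be uniform and $F(\cdot|x)=G_{\delta x_1}$. These laws are everywhere linear, with slopes $\delta\xi(z)e_1^\top$. Conditions A1–A3 hold as in part (a). The $\chi^2$ divergence between the laws with parameters $\pm\delta$ is $O(\delta^{10})$, and the two-point argument applies.

**Theorem 1(c).** Return to the Gaussian $F_0$. Choose $\lambda\in C_c^\infty$ equal to one at $(u_0,g(u_0))$ and to zero at $(u_*,g(u_*))$. Then $G_\theta=F_0\circ(\mathrm{id}+\theta\lambda V)^{-1}$ equals $F_0$ outside the support of $\lambda$. We may therefore define $P_\delta$ as in part (a) with $F_\theta=G_\theta$, without a cutoff.

Equation (8) now holds for every $z$. At $u_*$ the slope is $B_0$, and the margins are unchanged, so $P_\delta\in\mathcal P_*$. Lemma 1 gives $\chi^2(P_\delta,P_{-\delta})\le C\delta^6$. Take $\delta=cn^{-1/6}$.

**Theorem 1(d).** Shift $Y_2$ by $\pm\delta$ under $P_0$. Both laws belong to $\mathcal P_*$, and their $\chi^2$ divergence is $O(\delta^2)$. By A3 and monotonicity, the two errors of any graph at $(u_0,0)$ sum to at least $c\delta$. Take $\delta=cn^{-1/2}$. ∎

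### Proof of Lemma 2

The proof has four steps. Step 1 bounds the vertical distance between the two graphs. Step 2 shows that a slope error at one point persists along the whole arc. Step 3 bounds the slope error at a point where $W_g\neq0$. Step 4 combines these bounds.

Write $D=D(\tilde q)\le1$. Define $R(\cdot,x)$ on the interval $q_1(U,x)$ by
$$
R(q_1(u,x),x)=q_2(u,x).
$$
By A2, this interval contains every point within distance $c_0=\operatorname{dist}(J,\partial U)/\Lambda$ of $q_1(J,x)$. Put $w=\partial_uq_1=1+h'(u)^\top x\in[1/\Lambda,C]$. The chain rule gives
$$
\partial_y^jR(q_1(u,x),x)=\frac{p_j(u,x)}{w^{2j-1}},\qquad 1\le j\le6, \tag{9}
$$
where $p_1=g'+k'^\top x$ and $p_{j+1}=w\,\partial_up_j-(2j-1)p_j\,\partial_uw$. Each $p_j$ is a polynomial in $x$ of degree at most $j$, with bounded coefficients. In particular, the first six $y$-derivatives of $R$ are bounded. Since $R(\cdot,0)=g$, we also have
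$$
|\partial_y^jR(y,x)-g^{(j)}(v)|\le C(|y-v|+|x|),\qquad 0\le j\le5,\quad v\in J. \tag{10}
$$

We first work on a smaller cube $\eta\mathcal X$, with $0<\eta\le1$. Until $\eta$ is fixed in Step 4, no constant depends on it. Define
$$
\rho(u)=\eta\{\tilde h(u)-h(u)\},\qquad M=\sup_J|\rho|\le2\Lambda\eta .
$$
Whenever $dM\le c_0$, we may also define
$$
r(u,x)=\tilde q_2(u,x)-R(\tilde q_1(u,x),x),\qquad S=\sup_{J\times\eta\mathcal X}|r|\le C .
$$

**Step 1. Bounding the vertical distance.** We claim that, whenever $dM\le c_0$,
$$
S\le C(\eta^{-d}D+M^6). \tag{11}
$$
Fix $u\in J$. The difference $\tilde q_1-q_1$ is linear in $x$ and bounded by $dM$ on $\eta\mathcal X$. By Taylor's theorem and (9),
$$
r=\tilde q_2-q_2-\sum_{j=1}^5\frac{p_j\,(\tilde q_1-q_1)^j}{j!\,w^{2j-1}}+O(M^6)=\frac{p(x)}{w^9}+O(M^6),
$$
where $p$ is a polynomial of degree at most ten.

Let $\|p\|$ be its maximum modulus on $\eta\mathcal X$. By rescaling and the equivalence of norms on a finite-dimensional space, $|\nabla p|\le C\|p\|/\eta$ there. Hence there is a cube $A\subset\eta\mathcal X$ of side $c\eta$ on which $p$ has constant sign and $|p|\ge\|p\|/2$.

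The point $(\tilde q_1,R(\tilde q_1,x))$ lies on the true graph. Condition A3, the monotonicity of $F$ and the boundedness of $r$ therefore give
$$
F(\tilde q(u,x)|x)-\tau=\omega(u,x)\,r(u,x),\qquad c\le\omega\le C. \tag{12}
$$
Integrating over $A$ and using A1, we obtain $D\ge\operatorname{vol}(A)\,(c\|p\|-CM^6)$. This proves (11).

In the next two steps $\eta$ is small. We fix a coordinate $l$ and set $x=\eta te_l$, with $t\in[-1,1]$. We write $q(u,t)$, $\tilde q(u,t)$ and $R(y,t)$ for the restrictions. Thus $\tilde q_1(u,t)-q_1(u,t)=t\rho_l(u)$.

**Step 2. An area identity.** We claim that
$$
|\rho_l(b)|\le C\big(|\rho_l(a)|+S^{1/3}\big)\qquad\text{for all }a,b\in J. \tag{13}
$$
Let
$$
\mathcal A_u(t)=\int_{q_1(u,t)}^{\tilde q_1(u,t)}R(y,t)\,dy .
$$
We have $q_2=R(q_1,t)$ and $\tilde q_2=R(\tilde q_1,t)+O(S)$, and $\tilde q_1$ is Lipschitz in $u$. A change of variables gives
$$
\int_a^b\big(\tilde q_2\,\partial_u\tilde q_1-q_2\,\partial_uq_1\big)\,du=\mathcal A_b(t)-\mathcal A_a(t)+O(S). \tag{14}
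$$
The left side is a polynomial in $t$ of degree at most two. The trapezoidal rule with remainder, together with (10), gives
$$
\mathcal A_u(t)=\tfrac12t\rho_l(u)\{q_2(u,t)+\tilde q_2(u,t)\}-\tfrac1{12}t^3\rho_l(u)^3\{g''(u)+O(\eta)\}+O(S).
$$
Here too the first term has degree at most two in $t$.

Take the third difference of (14) at $t=-1,-\frac13,\frac13,1$. This annihilates the quadratic terms and leaves
$$
\rho_l(b)^3\{g''(b)+O(\eta)\}=\rho_l(a)^3\{g''(a)+O(\eta)\}+O(S).
$$
Since $1/\Lambda\le|g''|\le\Lambda$, inequality (13) follows for small $\eta$.

**Step 3. A quadric through three lines.** The function $W_g$ is Lipschitz. By A4, there is thus a point $v_0\in J$, at distance at least $c$ from the endpoints, with $|W_g(v_0)|\ge1/(2\Lambda)$. Put $\gamma=|\rho_l(v_0)|\le2\Lambda\eta$. We claim that
$$
\gamma^5\le CS. \tag{15}
$$
Assume $\gamma>0$. The interval $J_0=[v_0-\gamma/8,\,v_0+\gamma/8]$ lies in $J$ for small $\eta$. Let $u_i=v_0+i\gamma/8$ for $i=-1,0,1$.

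A polynomial $\Pi(t,y_1,y_2)$ of total degree at most two has ten coefficients. Requiring it to vanish on the three lines $t\mapsto(t,q(u_i,t))$ imposes nine linear conditions. Choose a solution whose largest coefficient has modulus one.

For $v\in J_0$ we have
$$
\tilde q_1(v,t)-q_1(u_i,t)=v-u_i+t\,\eta\{\tilde h_l(v)-h_l(u_i)\}.
$$
By the Lipschitz bounds, the coefficient of $t$ is $\rho_l(v_0)\{1+O(\eta)\}$. The difference therefore vanishes at
$$
t_i=\frac{u_i-v}{\rho_l(v_0)}+O(\eta).
$$
For small $\eta$, these three values lie in $[-1,1]$ and are at least $1/10$ apart.

At $t=t_i$, the points $\tilde q(v,t_i)$ and $q(u_i,t_i)$ have the same first coordinate, so their second coordinates differ by at most $S$. The quadratic polynomial $t\mapsto\Pi(t,\tilde q(v,t))$ is thus $O(S)$ at three separated points. Lagrange interpolation gives
$$
|\Pi(t,\tilde q(v,t))|\le CS\qquad\text{for all }v\in J_0,\ |t|\le1. \tag{16}
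$$

For some $\bar t\in\{-1,0,1\}$, the polynomial $\Pi(\bar t,\cdot,\cdot)$ has a coefficient of modulus at least $c$. Put
$$
\psi(y)=\Pi(\bar t,y,R(y,\bar t)).
$$
By (16) and the definition of $S$, we have $|\psi|\le CS$ on the interval $J_1=\tilde q_1(J_0,\bar t)$. This interval has length between $\gamma/8$ and $\gamma/2$, and lies within $C\eta$ of $v_0$.

The function $\psi$ is a linear combination of $1,y,y^2,R,yR,R^2$. Consider the Wronskian matrix of these six functions at the left endpoint $y_0$ of $J_1$. By (10), its entries are bounded and its determinant is $W_g(v_0)+O(\eta)$. For small $\eta$ its inverse is bounded, so
$$
\max_{0\le j\le5}|\psi^{(j)}(y_0)|\ge c .
$$
By rescaling and equivalence of norms, the fifth-degree Taylor polynomial of $\psi$ at $y_0$ has maximum modulus at least $c\gamma^5$ on $J_1$. The Taylor remainder is at most $C\gamma^6$. Hence $c\gamma^5-C\gamma^6\le CS$. Since $\gamma\le2\Lambda\eta$, this proves (15) for small $\eta$.

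**Step 4. Combining the bounds.** Apply (13) with $a=v_0$, and then (15), to each coordinate $l$. Since $S\le C$, we obtain $M^5\le CS$. Consequently $M^6\le C\eta S$, and (11) becomes
$$
S\le C\eta^{-d}D+C\eta S .
$$
Fix $\eta$, depending only on $(\Lambda,d,J,U)$, so small that the preceding steps apply and $C\eta\le1/2$. Then $S\le CD$ and $M\le CD^{1/5}$. By (13), we also have $M\le C\{|\tilde h(a)-h(a)|+D^{1/3}\}$ for every $a\in J$.

On $\eta\mathcal X$, the affine function $\tilde q_2-q_2$ is bounded by $S+CM$. Hence $\sup_J|\tilde B-B|\le C(S+M)$, which proves (5) and (6).

It remains to prove (7). If $D$ is below a suitable constant, then (5) gives $d\sup_J|\tilde h-h|\le c_0$. Step 1 then applies with $\eta=1$ and yields
$$
\sup_{J\times\mathcal X}|r|\le C(D+D^{6/5})\le CD .
$$
Together with (12), this is (7). For larger $D$, inequality (7) follows from $L\le1$. ∎

### Proof of Theorem 2

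Every set that appears in $D_n$ or $D_n^*$ is an intersection of at most $2d+2$ closed half-spaces in $\mathbb R^{d+2}$. These intersections form a Vapnik–Chervonenkis class. Let $Z_n$ be the supremum over this class of the absolute difference between empirical and true probabilities. For such a class, $EZ_n\le Cn^{-1/2}$ uniformly in $P$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Moreover, $|D_n-D|\le2Z_n$ and $|D_n^*-D^*|\le2Z_n$ on $\mathcal Q$.

The true graph, restricted to $J$, belongs to $\mathcal Q$. By the Lipschitz bound in A3, a nearest element $q_n\in\mathcal Q_n$ has $D(q_n)\le Cn^{-1/2}$. Hence
$$
D(\hat q)\le Cn^{-1/2}+4Z_n .
$$
Inequalities (5) and (7), with Jensen's inequality, prove the first two bounds.

Now let $P\in\mathcal P_*$. Then $D^*(q_n)\le Cn^{-1/2}$ as well, so
$$
D(\hat q_*)+D^*(\hat q_*)\le Cn^{-1/2}+8Z_n .
$$
Let $\tau_1$ be the constant value of $P(Y_1\le q_1(u_*,x)\mid X=x)$. For $\tilde q\in\mathcal Q$, put $v=\tilde h(u_*)-h(u_*)$. Increments of a marginal distribution function dominate the corresponding increments of the joint one. So A3 and the boundedness of $v$ give
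$$
P(Y_1\le\tilde q_1(u_*,x)\mid X=x)=\tau_1+\omega(x)\,v^\top x,\qquad\omega(x)\ge c .
$$

Consider the rectangle $A=\{x\in\mathcal X:v_lx_l\ge0\text{ for all }l\}$. By A1, both $A$ and $-A$ have probability at least $c$. The conditional mean of the last display is at least $\tau_1+c|v|$ on $A$, and at most $\tau_1-c|v|$ on $-A$. Every constant $t$ is at distance at least $c|v|$ from one of these two means. Therefore $|v|\le CD^*(\tilde q)$.

Inequality (6) with $a=u_*$ now gives
$$
\sup_J|\hat B_*-B|\le C\big\{D^*(\hat q_*)+D(\hat q_*)^{1/3}\big\}.
$$
Taking expectations here and in (7) completes the proof. ∎

## References

Caffarelli, L. A. (2000): "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Communications in Mathematical Physics*, 214, 547–563.

Carlier, G., V. Chernozhukov, and A. Galichon (2016): "Vector quantile regression: an optimal transport approach," *Annals of Statistics*, 44, 1165–1192.

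Di Bernardino, E., T. Laloë, V. Maume-Deschamps, and C. Prieur (2013): "Plug-in estimation of level sets in a non-compact setting with applications in multivariate risk theory," *ESAIM: Probability and Statistics*, 17, 236–256.

Domínguez, M. A., and I. N. Lobato (2004): "Consistent estimation of models defined by conditional moment restrictions," *Econometrica*, 72, 1601–1615.

Dovonon, P., and A. R. Hall (2018): "The asymptotic properties of GMM and indirect inference under second-order identification," *Journal of Econometrics*, 205, 76–111.

Galvao, A. F., and G. Montes-Rojas (2025): "Multivariate quantile regression," arXiv:2508.15749.

Guth, L. (2016): "Ruled surface theory and incidence geometry," arXiv:1606.07682.

Hallin, M., D. Paindaveine, and M. Šiman (2010): "Multivariate quantiles and multiple-output regression quantiles: from $L_1$ optimization to halfspace depth," *Annals of Statistics*, 38, 635–669.

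Heinrich, P., and J. Kahn (2018): "Strong identifiability and optimal minimax rates for finite mixture estimation," *Annals of Statistics*, 46, 2844–2870. Earlier version: arXiv:1507.04313.

Kruiniger, H. (2023): "Large sample properties of GMM estimators under second-order identification," arXiv:2307.13475.

Pickands, J. (1981): "Multivariate extreme value distributions," *Bulletin of the International Statistical Institute*, 49, 859–878.

Prékopa, A. (1973): "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, 34, 335–343.

Rotnitzky, A., D. R. Cox, M. Bottai, and J. Robins (2000): "Likelihood-based inference with singular information matrix," *Bernoulli*, 6, 243–284.

Sargan, J. D. (1983): "Identification and lack of identification," *Econometrica*, 51, 1605–1633.

Tepegjozova, M., and C. Czado (2022): "Bivariate vine copula based regression, bivariate level and quantile curves," arXiv:2205.02557.

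van der Vaart, A. W., and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*. Springer.

Yang, K., and Y. Wu (2026): "Exact global minimax risk near nonidentification," arXiv:2610.32546.
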